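# Identifiability of Volume Minimization: A Short Proof via a Single Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper takes a second look at the identifiability theorem of Fu, Ma, Huang and Sidiropoulos for *volume minimization* (VolMin). The theorem states that VolMin recovers a noiseless, full-rank, simplex-structured factorization up to a permutation, provided that the coefficients are *sufficiently scattered*. Its standard proof passes to dual cones, chains three inequalities starting with Hadamard's, and then analyzes the equality cases. A shorter proof is given here, under the same assumptions. The matrix that links two factorizations is tested against its own orthogonal polar factor. One nonnegative trace bounds the sum of its singular values, and the arithmetic-geometric mean inequality then settles optimality and uniqueness together. The same argument also works under a relaxed scattering condition, which is shown to be strictly weaker in the case of three sources.

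**Index Terms**

Volume Minimization, Identifiability, Sufficiently Scattered Condition, Blind Source Separation, Non-negative Matrix Factorization.

## I. INTRODUCTION

We study the recovery of the vertices of a simplex from unknown convex combinations of them. This task arises in hyperspectral unmixing, in non-negative matrix factorization (NMF), and in blind separation of quasi-stationary sources. Craig [2] advocated estimating the vertices by the data-enclosing simplex of least volume. Fu, Ma, Huang and Sidiropoulos [1, Theorem 1] proved that this estimate is exact for noiseless, full-rank models whose coefficients are sufficiently scattered, a notion rooted in [3], [4]. Lin *et al.* [5] independently obtained identifiability under a condition on pixel purity.

The proof in [1] has become the template for the subject. It bounds each row of an ambiguity matrix by cone duality, and combines these bounds through Hadamard's inequality and the arithmetic-geometric mean (AM-GM) inequality. Streamlined versions and adaptations can be found in [6]–[9], and recent work continues to rely on them [10]. To our knowledge, this is the simplest existing route to the theorem. The particularly short version in [6] avoids AM-GM, but it treats a differently normalized criterion under a different form of the scattering condition.

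A second line of work reduces the dimension by one and studies a ball inscribed in a regular simplex. It includes [5], the inscribed-ellipsoid criterion of [11], which is analyzed by John's theorem, and the polar-simplex criterion of [12], which is analyzed by polarity and a trace bound on a Gram matrix.

**Contributions:** We prove the theorem of [1] at full strength, complex-valued mixing included, without dual cones or Hadamard's inequality. The proof rests on one observation: the second-order cone in the scattering condition contains the unit sphere centered at the all-one vector. It therefore contains the columns of $\mathbf{1}\mathbf{1}^T-\mathbf{Q}$ for every orthogonal $\mathbf{Q}$, and one choice of $\mathbf{Q}$ proves the theorem. We also show that the center may be allowed to depend on $\mathbf{Q}$, which relaxes the assumption without lengthening the proof.

Several ingredients are borrowed. The reduction to a square ambiguity matrix is that of [1], with the matrix inverted as in [6]. Bounding a sum of semi-axes and then applying AM-GM is the pattern of Ball's proof that John's conditions are sufficient [13], and a related trace step appears in [12]. Our $\mathbf{Q}$ is the classical orthogonal Procrustes solution [14]. What we add is the test matrix $\mathbf{1}\mathbf{1}^T-\mathbf{Q}$, which applies this pattern directly to VolMin. No result of these papers is invoked in our proofs.

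## II. PRELIMINARIES

Inequalities between vectors or matrices are element-wise. The all-one vector is $\mathbf{1}$, the $k$th coordinate vector is $\mathbf{e}_k$, and
$$\mathrm{cone}(\mathbf{X})=\{\mathbf{X}\mathbf{y}\mid \mathbf{y}\ge\mathbf{0}\}.$$
A real square matrix $\mathbf{Q}$ is *orthogonal* if $\mathbf{Q}^T\mathbf{Q}=\mathbf{I}$. We use two textbook facts.

**Fact 1 (Singular value decomposition, SVD)** *Every $\mathbf{T}\in\mathbb{R}^{K\times K}$ can be written as $\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}^T$, with $\mathbf{U},\mathbf{V}$ orthogonal and $\boldsymbol{\Sigma}=\mathrm{Diag}(\sigma_1,\ldots,\sigma_K)\ge\mathbf{0}$.*

**Fact 2 (AM-GM)** *If $\sigma_1,\ldots,\sigma_K\ge 0$, then $\prod_k\sigma_k\le(\frac1K\sum_k\sigma_k)^K$, with equality only when all $\sigma_k$ are equal.*

## III. SIGNAL MODEL AND SUFFICIENT SCATTERING

The data matrix is
$$\mathbf{Z}=\mathbf{H}\mathbf{D},\qquad \mathbf{D}\ge\mathbf{0},\qquad \mathbf{1}^T\mathbf{D}=\mathbf{1}^T, \tag{1}$$
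where $\mathbf{H}\in\mathbb{C}^{n\times K}$ and $\mathbf{D}\in\mathbb{R}^{K\times M}$ are unknown. In [1], the columns of $\mathbf{Z}$ are the vectorized, trace-normalized local covariances of $N$ sensors, so $n=N^2$. The matrix $\mathbf{D}$, written $\bar{\mathbf{D}}$ there, holds the normalized powers of $K$ sources over $M$ frames.

The following assumption is (A4) of [1].

(A1) $\mathrm{rank}(\mathbf{H})=\mathrm{rank}(\mathbf{D})=K$, and $\mathbf{D}$ is *sufficiently scattered*:

- (i) $\mathrm{cone}(\mathbf{D})$ contains $\mathcal{C}=\{\mathbf{x}\in\mathbb{R}^K\mid \mathbf{1}^T\mathbf{x}\ge\sqrt{K-1}\,\|\mathbf{x}\|_2\}$;
- (ii) every orthogonal $\mathbf{Q}$ with $\mathrm{cone}(\mathbf{D})\subseteq\mathrm{cone}(\mathbf{Q})$ is a permutation matrix.

## IV. TRACE-BASED IDENTIFIABILITY ANALYSIS

### A. The Criterion and Its Identifiability

The VolMin criterion is
$$
\begin{aligned}
\min_{\mathbf{B}\in\mathbb{C}^{n\times K},\ \boldsymbol{\Theta}\in\mathbb{R}^{K\times M}}\quad&\det(\mathbf{B}^H\mathbf{B})\\
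\text{s.t.}\quad&\mathbf{Z}=\mathbf{B}\boldsymbol{\Theta},\quad \boldsymbol{\Theta}\ge\mathbf{0},\quad \mathbf{1}^T\boldsymbol{\Theta}=\mathbf{1}^T .
\end{aligned}\tag{2}
$$

**Theorem 1 (Fu, Ma, Huang and Sidiropoulos [1])** *Suppose that* (1) *and* (A1) *hold. Then the minimizers of Problem* (2) *are exactly the pairs $(\mathbf{H}\boldsymbol{\Pi},\boldsymbol{\Pi}^T\mathbf{D})$, where $\boldsymbol{\Pi}$ ranges over the permutation matrices.*

Appendix A contains the complete proof. The idea is that any feasible $\boldsymbol{\Theta}$ equals $\mathbf{T}\mathbf{D}$ for a square matrix $\mathbf{T}$. By Condition (i), the singular values of $\mathbf{T}$ have arithmetic mean at most one. If the volume of $\mathbf{B}$ does not exceed that of $\mathbf{H}$, their geometric mean is at least one. Hence $\mathbf{T}$ is orthogonal, which is the case that Condition (ii) addresses.

### B. Comparison with the Standard Proof

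In its most economical form, the standard proof starts from the same $\mathbf{T}$. It computes the dual cone of $\mathcal{C}$ and reverses the inclusion in Condition (i), so that each row $\mathbf{t}_k^T$ of $\mathbf{T}$ satisfies
$$\|\mathbf{t}_k\|_2\le\mathbf{1}^T\mathbf{t}_k. \tag{3}$$
It then forms the chain
$$|\det\mathbf{T}|\le\prod_k\|\mathbf{t}_k\|_2\le\prod_k\mathbf{1}^T\mathbf{t}_k\le\Big(\frac{\mathbf{1}^T\mathbf{T}\mathbf{1}}{K}\Big)^K=1. \tag{4}$$
Uniqueness requires a second pass through (4). The equality case of Hadamard's inequality makes the rows mutually orthogonal, and a further argument must give them unit length before Condition (ii) applies.

In Appendix A, the determination of the dual cone is replaced by the expansion of one square. The determinant is estimated once instead of three times. The only equality case is the scalar one in Fact 2, and it yields orthogonality and unit length simultaneously. The one tool added is the SVD, which serves to select the test matrix.

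### C. A Relaxed Scattering Condition

Step 2 of Appendix A, taken over all unit vectors, is equivalent to (3). However, the proof uses only $K$ scalar instances of that step, and only their sum. It therefore survives in situations where (3) is false. Consider the condition

(i′) for every orthogonal $\mathbf{Q}=[\mathbf{q}_1,\ldots,\mathbf{q}_K]$, there is a $\mathbf{c}\in\mathbb{R}^K$ such that $\mathbf{1}^T\mathbf{c}=K$ and $\mathbf{c}-\mathbf{q}_k\in\mathrm{cone}(\mathbf{D})$ for all $k$.

**Proposition 1** *Condition* (i) *implies* (i′), *and Theorem 1 remains true with* (i′) *in place of* (i). *For $K=3$, there is a full-rank model* (1) *that satisfies* (i′) *and* (ii) *but not* (i), *and for which* (3) *fails at a feasible point of Problem* (2).

The proof is given in Appendix B. It is not needed for Theorem 1.

## V. CONCLUSION

We gave a short proof of VolMin identifiability for noiseless, full-rank, sufficiently scattered models. A single test matrix turns the scattering condition into a bound on a sum of singular values, and AM-GM completes the argument. The proof also applies under (i′) and (ii), where the row-wise bound behind the standard proof can fail.

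## APPENDIX A
### PROOF OF THEOREM 1

The pairs $(\mathbf{H}\boldsymbol{\Pi},\boldsymbol{\Pi}^T\mathbf{D})$ are feasible and have objective value $\det(\mathbf{H}^H\mathbf{H})$. It thus suffices to show that every feasible $(\mathbf{B},\boldsymbol{\Theta})$ with $\det(\mathbf{B}^H\mathbf{B})\le\det(\mathbf{H}^H\mathbf{H})$ is one of them.

*Step 1:* Let $\mathbf{R}$ be a real right inverse of $\mathbf{D}$, and put $\mathbf{T}=\boldsymbol{\Theta}\mathbf{R}\in\mathbb{R}^{K\times K}$. Multiplying $\mathbf{B}\boldsymbol{\Theta}=\mathbf{H}\mathbf{D}$ and $\mathbf{1}^T\boldsymbol{\Theta}=\mathbf{1}^T\mathbf{D}$ by $\mathbf{R}$ gives
$$\mathbf{B}\mathbf{T}=\mathbf{H},\qquad \mathbf{1}^T\mathbf{T}=\mathbf{1}^T.$$
So $\mathbf{B}$ has rank $K$, and canceling it from $\mathbf{B}\mathbf{T}\mathbf{D}=\mathbf{B}\boldsymbol{\Theta}$ gives $\mathbf{T}\mathbf{D}=\boldsymbol{\Theta}$. Also, $0<\det(\mathbf{H}^H\mathbf{H})=(\det\mathbf{T})^2\det(\mathbf{B}^H\mathbf{B})$, so $|\det\mathbf{T}|\ge1$.

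*Step 2:* Let $\mathbf{x}=\mathbf{1}-\mathbf{q}$, where $\mathbf{q}\in\mathbb{R}^K$ has unit norm. Expanding $\|\mathbf{x}-\mathbf{1}\|_2^2=1$ gives
$$2\cdot\mathbf{1}^T\mathbf{x}=\|\mathbf{x}\|_2^2+(K-1)\ge2\sqrt{K-1}\,\|\mathbf{x}\|_2 .$$
By Condition (i), $\mathbf{x}\in\mathrm{cone}(\mathbf{D})$. Since $\mathbf{T}\mathbf{D}\ge\mathbf{0}$, we get $\mathbf{T}(\mathbf{1}-\mathbf{q})\ge\mathbf{0}$.

*Step 3:* Take an SVD $\mathbf{T}=\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}^T$, and apply Step 2 to the columns of the orthogonal matrix $\mathbf{Q}=\mathbf{V}\mathbf{U}^T$. Since $\mathbf{1}^T\mathbf{T}\mathbf{1}=K$ and $\mathbf{T}\mathbf{Q}=\mathbf{U}\boldsymbol{\Sigma}\mathbf{U}^T$,
$$0\le\mathrm{Tr}\big(\mathbf{T}(\mathbf{1}\mathbf{1}^T-\mathbf{Q})\big)=K-\sum_{k=1}^K\sigma_k. \tag{5}$$
But $\prod_k\sigma_k=|\det\mathbf{T}|\ge1$, so AM-GM forces $\boldsymbol{\Sigma}=\mathbf{I}$, that is, $\mathbf{T}=\mathbf{Q}^T$. Thus $\mathbf{B}=\mathbf{H}\mathbf{Q}$ and $\mathbf{D}=\mathbf{Q}\boldsymbol{\Theta}$. As $\boldsymbol{\Theta}\ge\mathbf{0}$, we have $\mathrm{cone}(\mathbf{D})\subseteq\mathrm{cone}(\mathbf{Q})$, and $\mathbf{Q}$ is a permutation matrix by Condition (ii). ∎

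## APPENDIX B
### PROOF OF PROPOSITION 1

*Step 1 (Identifiability):* Step 2 of Appendix A shows that (i) implies (i′), with $\mathbf{c}=\mathbf{1}$. Under (i′), omit that step and use $\mathbf{c}\mathbf{1}^T-\mathbf{Q}$ as the test matrix in (5). Its columns lie in $\mathrm{cone}(\mathbf{D})$, so $\mathbf{T}(\mathbf{c}\mathbf{1}^T-\mathbf{Q})\ge\mathbf{0}$. Moreover, $\mathrm{Tr}(\mathbf{T}\mathbf{c}\mathbf{1}^T)=\mathbf{1}^T\mathbf{c}=K$. The rest of the proof is unchanged.

*Step 2 (An example violating (i) and (3)):* Let $K=3$, $b=0.52$ and $\mathbf{w}=[-b,1,1]^T$. Take any $\mathbf{H}$ of rank three, and let
$$\mathbf{D}=\Big[\ \mathbf{e}_2,\ \ \mathbf{e}_3,\ \ \frac{\mathbf{e}_1+b\mathbf{e}_2}{1+b},\ \ \frac{\mathbf{e}_1+b\mathbf{e}_3}{1+b}\ \Big].$$
Then $\mathrm{rank}(\mathbf{D})=3$ and $\mathrm{cone}(\mathbf{D})=\{\mathbf{x}\ge\mathbf{0}\mid\mathbf{w}^T\mathbf{x}\ge0\}$. This cone misses $[4,1,1]^T\in\mathcal{C}$, so (i) fails. The matrix
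$$\mathbf{T}=\frac12\begin{bmatrix}-b&1&1\\ 2+b&1&0\\ 0&0&1\end{bmatrix}$$
is invertible, and $(\mathbf{H}\mathbf{T}^{-1},\mathbf{T}\mathbf{D})$ is feasible. The first row of $\mathbf{T}$ violates (3), because $\|\mathbf{w}\|_2>1.5>\mathbf{1}^T\mathbf{w}$.

*Step 3 (The example satisfies (i′)):* Given an orthogonal $\mathbf{Q}$, let $\mathbf{q}_j$ be a column with the largest first entry $\mu$, and put $\mathbf{c}=[\mu,1,2-\mu]^T$. No entry of $\mathbf{Q}$ exceeds one, so $\mathbf{c}-\mathbf{q}_k\ge\mathbf{0}$ for all $k$. With $\mathbf{u}=\mathbf{1}-\mathbf{w}=(1+b)\mathbf{e}_1$, we have
$$\mathbf{w}^T(\mathbf{c}-\mathbf{q}_k)=3-(\mathbf{u}^T\mathbf{q}_j+\mathbf{w}^T\mathbf{q}_k).$$
For $k=j$, the subtracted term is $\mathbf{1}^T\mathbf{q}_j\le\sqrt3$. For $k\ne j$, we use $\|\mathbf{q}_j\pm\mathbf{q}_k\|_2=\sqrt2$, $\|\mathbf{u}-\mathbf{w}\|_2<2.5$ and the Cauchy–Schwarz inequality to get
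$$\mathbf{u}^T\mathbf{q}_j+\mathbf{w}^T\mathbf{q}_k=\tfrac12\mathbf{1}^T(\mathbf{q}_j+\mathbf{q}_k)+\tfrac12(\mathbf{u}-\mathbf{w})^T(\mathbf{q}_j-\mathbf{q}_k)\le\frac{\sqrt3+2.5}{\sqrt2}<3.$$
Hence $\mathbf{c}-\mathbf{q}_k\in\mathrm{cone}(\mathbf{D})$ for all $k$.

*Step 4 (The example satisfies (ii)):* Let $\mathbf{Q}$ be orthogonal with $\mathrm{cone}(\mathbf{D})\subseteq\mathrm{cone}(\mathbf{Q})$, so that $\mathbf{Q}^T\mathbf{D}\ge\mathbf{0}$. Put $\mathbf{p}_i=\mathbf{Q}^T\mathbf{e}_i$. The vectors $\mathbf{p}_2,\mathbf{p}_3\in\mathbb{R}^3$ are nonnegative and orthonormal, so their supports are disjoint. One of them, say $\mathbf{p}_i$, therefore has a single nonzero entry. By orthogonality, $\mathbf{p}_1$ vanishes in that position, and $\mathbf{p}_1+b\mathbf{p}_i\ge\mathbf{0}$ then gives $\mathbf{p}_1\ge\mathbf{0}$. Thus $\mathbf{Q}$ is nonnegative and orthogonal, and so it is a permutation matrix. ∎

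## REFERENCES

[1] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[2] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, pp. 542–552, 1994.

[3] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" in *Proc. NIPS*, vol. 16, 2003.

[4] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, pp. 211–224, 2014.

[5] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

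[6] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 25, no. 3, pp. 328–332, 2018.

[7] V. Leplat, N. Gillis, and A. M. S. Ang, "Blind audio source separation with minimum-volume beta-divergence NMF," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[8] N. Gillis, *Nonnegative Matrix Factorization*. SIAM, 2020, ch. 4.

[9] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[10] O. Vu Thanh and N. Gillis, "Maximum-volume nonnegative matrix factorization," *arXiv:2602.04795*, 2026.

[11] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," *SIAM J. Imaging Sci.*, vol. 11, no. 2, 2018.

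[12] M. Abdolali, G. Barbarino, and N. Gillis, "Dual simplex volume maximization for simplex-structured matrix factorization," *SIAM J. Imaging Sci.*, vol. 17, no. 4, pp. 2362–2391, 2024.

[13] K. Ball, "Ellipsoids of maximal volume in convex bodies," *Geom. Dedicata*, vol. 41, pp. 241–250, 1992.

[14] P. Schönemann, "A generalized solution of the orthogonal Procrustes problem," *Psychometrika*, vol. 31, no. 1, pp. 1–10, 1966.
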